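\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Solve}{\operatorname{Solve}}
\newcommand{\Refine}{\operatorname{Refine}}
\newcommand{\Sweep}{\operatorname{Sweep}}
\begin{document}
\title{Deterministic Inner Learning for Discounted Markov Decision Processes Takes $\widetilde\Theta(\sqrt n)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many learning queries a deterministic method needs to pass the inexact-Newton forcing test in a discounted Markov decision process with $n$ states. A learning query is a product with the policy Jacobian $I-\gamma P$, and the inner learning procedure of Zhou, Mo and Yu uses at most $n$ of them. For tolerance $\eta$, we prove that the optimal number is
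\[
 \min\Bigl\{n,\ \frac{\log(1/\eta)}{1-\gamma},\ \sqrt n+\log(1/\eta)\Bigr\},
\]
up to powers of $\log(n/(1-\gamma))$. The square root is the endpoint of a tight trade-off. A method that uses substantially fewer rounds of queries than value iteration must satisfy $\text{rounds}\times\text{queries}=\widetilde\Omega(n)$, and this product is attained for every number of rounds up to $\sqrt n$. The upper bound holds for every transition matrix and uses no products with the transpose. The lower bound assumes no span condition. Arithmetic is exact, and computation between queries is not counted.
\end{abstract}

\section{Introduction}
Newton-type methods for discounted Markov decision processes (MDPs) repeatedly solve linear systems in a policy Jacobian $J=I-\gamma P$, where $P$ is the $n\times n$ transition matrix of the current policy. Policy iteration solves these systems exactly \citep{Puterman1994}. Inexact policy iteration \citep{Gargiani2024} stops when the relative residual falls below a tolerance, which is the forcing test of \citet{Dembo1982}.

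The line-search quasi-Newton (LSQN) method of \citet{Zhou2026} passes this test by a deterministic \emph{inner learning} procedure, which sees the policy only through \emph{learning queries} $u\mapsto Ju$. Their Lemma~3.1 guarantees success within $n$ queries, as holds for GMRES \citep{Saad1986}. Their experiments need far fewer, with fitted growth rates near $n^{0.16}$ and $n^{0.33}$. Value iteration (VI) gives a second guarantee, roughly proportional to the horizon $\Gamma=1/(1-\gamma)$.

Existing lower bounds suggest that neither guarantee can be improved, but they do not prove it. The bounds of \citet{Goyal2023} and \citet{LeeRyu2023} require the iterates to stay in the span of earlier residuals, and the latter authors point out that other methods might do better. Without a span condition, \citet{Derezinski2026} show that general linear systems need $\Omega(n)$ forward products even when they are perfectly conditioned; see also \citet{Halikias2026} and \citet{Chen2026}. Their argument, like the resisting oracle of \citet{Nemirovsky1983}, hides a rotation in the matrix, and rotations do not preserve nonnegativity. In the other direction, \citet{Jambulapati2018} recover a spectral approximation of a graph Laplacian from polylogarithmically many products, using both symmetry and randomization. To our knowledge, no deterministic bound $o(n)$ has been published for general chains with $\Gamma\ge n$. This leads to two questions: \textit{Since $n$ queries already reveal all of $P$, what is the best guarantee that a deterministic inner learning procedure can have? And how many of its queries must wait for earlier answers?}

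In this paper, we show that the best guarantee at long horizons is about $\sqrt n$, and that the product of rounds and queries must be about $n$. For the upper bound, we construct a multilevel procedure. It spends about $n/r$ queries, in few rounds, to fit inverse models that are accurate outside $r$ directions. These directions are then learned as they occur and retained as secant pairs. The main tool is an approximate Carath\'eodory lemma with \emph{relative} error: sparse rows can reproduce a product $KX$ with average error proportional to $(I-K)X$, which may be far smaller than $X$. For the lower bound, we construct an adversary that hides a long path inside an apparently well-mixed chain. After $Q$ queries, each step of the path uses up only about $Q$ states on average.

Several ingredients come from earlier work. The continuation through shifted systems is used by \citet{Jambulapati2018} and their predecessors. Products of sparse factors approximate inverses in \citet{Peng2014} and \citet{Cohen2017}, where the entries of the matrix are available. Fitting sparse rows to test vectors is the idea of bootstrap multigrid \citep{Brandt2011}, and quasi-policy iteration \citep{Kolarijani2026} imposes MDP structure on a secant model. Our test vectors satisfy the dictionary isometry condition of \citet{Candes2011}, and our count of exceptional directions resembles the singular-value bounds of \citet{Moret1997} for GMRES. The Carath\'eodory lemma combines the weighted partitions of \citet{Aurenhammer1998} with Maurey's sampling argument \citep{Pisier1981}. The adversary combines the kernel walks of discrepancy theory \citep{Beck1981,Lovett2015} with $\eps$-nets \citep{Haussler1987}.

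Section~\ref{sec:method} defines the query model and the procedure. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:complexity} combines them and returns to LSQN. The appendix treats very small tolerances.

\section{Multilevel Inner Learning Method}\label{sec:method}
In this section, we first fix the query model and a family of shifted Jacobians. We then define a sparse secant fit and assemble the procedure from it. Inequalities between vectors or matrices are entrywise, $e_i$ is a coordinate vector, and $c,C$ are positive absolute constants that may change between statements. For a matrix $X$ with $n$ rows, $|X|\in\R^n$ is the vector of Euclidean norms of its rows, so that $|KX|\le K|X|$ when $K\ge0$. A row vector is \emph{substochastic} if it is nonnegative with sum at most one. The substochastic rows with at most $s$ nonzero entries form the set $\Delta_s$.

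\subsection{Learning Queries and Shifted Jacobians}
Let $n\ge2$ and $0<\gamma<1$. A \emph{procedure} is a deterministic algorithm that receives $n$, $\gamma$, a tolerance $\eta\in(0,1)$ and a vector $b\in\R^n$. In each \emph{round}, it chooses a nonempty batch of vectors $u$ and receives the products $Ju$. For every row-stochastic $P$, it must return $x$ that passes the forcing test
\begin{equation}\label{eq:forcing}
 \norm{b-Jx}_2\le\eta\norm b_2 .
\end{equation}
In LSQN, $-b$ is the Bellman residual and $x$ is the proposed step. We write $T$ and $Q$ for the worst-case numbers of rounds and queries. Set
\[
 \ell=\lceil\log_2(2n\Gamma)\rceil,\qquad \Lambda=\ln(2n)\le\ell,\qquad N=\lceil\log_2(2\Gamma)\rceil\le\ell-1 .
\]
Let $A=J-2^{-N}I$ and $K_{-1}=\gamma P$. For the \emph{levels} $t=0,\dots,N$, define
\[
 A_t=A+2^{-t}I,\qquad K_t=2^{-t}A_t^{-1}.
\]
Thus $A_N=J$, and a product with any $A_t$ costs one query.

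\begin{lemma}\label{lem:basic}
The matrices $K_{-1},\dots,K_N$ have substochastic rows, and
\begin{equation}\label{eq:ladder}
 A_0^{-1}=K_0,\qquad A_t^{-1}=A_{t-1}^{-1}(I+K_t)\quad(1\le t\le N).
\end{equation}
There is a probability vector $\mu\ge2^{-\ell}\one$ with $\mu^\top K_t\le\mu^\top$ for $-1\le t\le N$.
\end{lemma}
\begin{proof}
Let $\delta=1-\gamma-2^{-N}\ge1/(2\Gamma)$, so that $A=(\gamma+\delta)I-\gamma P$ and $A\one=\delta\one$. The Neumann series gives $A^{-1}\ge I$ and $A_t^{-1}\ge0$, and $K_t\one\le\one$ follows from $A_t\one=(\delta+2^{-t})\one$. Identity \eqref{eq:ladder} follows from $A_{t-1}=A_t+2^{-t}I$. Take $\mu^\top=(\delta/n)\one^\top A^{-1}$. Its entries sum to one and are at least $\delta/n$. Finally, $\mu^\top A\ge0$ gives $\mu^\top K_{-1}\le\mu^\top$ and $\mu^\top A_t\ge2^{-t}\mu^\top$. Multiply the last inequality by $A_t^{-1}$.
\end{proof}

The unknown vector $\mu$ is used only in the analysis, through the norm $\norm X_\mu=\mu^\top|X|$. Every $K_t$ is nonexpansive in this norm.

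\subsection{Sparse Secant Fit}\label{sec:fit}
The procedure has one integer parameter $r\in[1,n]$, which determines
\begin{equation}\label{eq:parameters}
 \rho=\sqrt{\frac r{4n}},\qquad \eps=\frac{\rho}{2000\,\ell},\qquad
 s=\lceil4\Lambda+2\rceil\Bigl\lceil\frac{8\Lambda}{\eps^2}\Bigr\rceil,\qquad
 k=\lceil128s\Lambda\rceil=O\Bigl(\frac{\ell^5n}{r}\Bigr).
\end{equation}
We attach two objects to a known matrix $X$ with rows $x_1,\dots,x_n$. Neither requires a query, and all choices are made by a fixed rule.

\emph{Height vector.} Put $x_0=0$, $\alpha_0=1/2$ and $\alpha_j=1/(2n)$ for $j\ge1$. With $g$ a standard Gaussian vector, let
\begin{equation}\label{eq:transport}
 \Psi(a)=\E\max_{0\le j\le n}\bigl(\langle g,x_j\rangle-a_j\bigr)+\sum_{j=0}^n\alpha_ja_j,\qquad a\in\R^{n+1}.
\end{equation}
This function is continuous, is unchanged when a constant is added to all $a_j$, and is at least $\sum_j\alpha_j(a_j-\min_ia_i)$. It therefore has a minimizer with $a_0=0$. The \emph{height vector} of $X$ is $h=(a_1,\dots,a_n)^\top/\sqrt{2\Lambda}$.

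\emph{Test matrix.} A \emph{test matrix} for $X$ is a matrix $\Omega$ with $k$ columns such that
\begin{equation}\label{eq:test}
 \tfrac12\norm{\xi X}_2\le\norm{\xi X\Omega}_2\le2\norm{\xi X}_2
 \quad\text{for all rows $\xi$ with at most $2s$ nonzero entries.}
\end{equation}
One always exists. The singular values of a $d\times k$ standard Gaussian matrix with $d\le k$ lie within $\sqrt d+u$ of $\sqrt k$, except with probability $2e^{-u^2/2}$ \citep[Theorem~II.13]{Davidson2001}. Condition \eqref{eq:test} concerns at most $n^{2s}$ subspaces, each of dimension $d\le2s\le k/16$. Taking $u=\sqrt k/4$, a Gaussian matrix divided by $\sqrt k$ violates it with probability at most $2n^{2s}e^{-k/32}<1$.

Now let $K$ be one of $K_0,\dots,K_N$. To \emph{fit $K$ on $X$}, take a test matrix $\Omega$ for $X$, and let $h$ be the height vector of the concatenation $[X,\,X\Omega]$. Compute $k+1$ approximate products, collected in $Y$ and $y$, with
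\begin{equation}\label{eq:data}
 |Y-KX\Omega|\le\eps\one,\qquad |y-Kh|\le\eps\one .
\end{equation}
The fit returns a model $\widehat K$, defined row by row, and an error certificate $\omega$:
\begin{equation}\label{eq:fit}
 e_i^\top\widehat K\in\operatorname*{arg\,min}_{q\in\Delta_s}\norm{qX\Omega-e_i^\top Y}_2,\qquad
 \omega=20\eps\bigl(3|(I-\widehat K)X|+y-h\bigr)+9\eps\one .
\end{equation}

\subsection{The Inner Learning Procedure}
The procedure builds a solver $\Solve_t$ for $A_t$ at each level in turn. Its tolerances are
\[
 \tau=\frac{\eps}{8^{\ell}\sqrt k},\qquad \theta=\frac{\tau}{2\sqrt n},\qquad
 m=\ell+\lceil\log_2(1/\theta)\rceil,\qquad \tau'=\frac{\theta}{2^{\ell}n^{m+1}} .
\]
Both $\log(1/\tau)$ and $m$ are $O(\ell)$, and $\log(1/\tau')=O(\ell^2)$.

A slower solver for $A_t$ is obtained from the previous level. The routine $\Refine_t(b,\zeta)$ starts from $x=0$ and performs $\lceil\log_{4/3}(1/\zeta)\rceil$ steps
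\begin{equation}\label{eq:refine}
 x\leftarrow x+\Solve_{t-1}(b-A_tx),\qquad\text{where }\Solve_{-1}(f):=f/2 .
\end{equation}
While level $t$ is being built, a product $K_ju$ is replaced by $2^{-j}\Solve_j(u)$ if $0\le j<t$, and by $2^{-t}\Refine_t(u,\tau)$ if $j=t$. For $j=-1$, it is obtained from one query.

Algorithm~\ref{alg:sweep} uses these products to fit the factors in \eqref{eq:ladder}. It returns an inverse model and a new weight vector, which records the rows where that model may be inaccurate.

\begin{algorithm}[htbp]
\caption{$\Sweep_t(w)$, for a positive weight vector $w$}\label{alg:sweep}
\begin{enumerate}\itemsep0pt
\item Set $X_t=\diag(w)$.
\item For $j=t,t-1,\dots,0$: fit $K_j$ on $X_j$ to obtain $(\widehat K_j,\omega_j)$, and compute the approximation $\bar\omega_j$ of $K_{j-1}\omega_j$. If $j\ge1$, set $X_{j-1}=(I+\widehat K_j)X_j$.
\item Return $H=\widehat K_0(I+\widehat K_1)\cdots(I+\widehat K_t)$ and $w^+=\rho^{-1}\sum_{j=0}^t(2\omega_j+\bar\omega_j+2\eps\one)$.
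\end{enumerate}
\end{algorithm}

Level $t$ is built by setting $w^{(0)}=\one$ and computing
\begin{equation}\label{eq:build}
 (H_{t,a},w^{(a)})=\Sweep_t(w^{(a-1)}),\qquad a=1,\dots,m .
\end{equation}
The level also owns two matrices, initially empty and retained between calls. The columns of $V_t$ are orthonormal images, and those of $S_t$ are their approximate inverse images under $A_t$. Algorithm~\ref{alg:solve} is the resulting solver.

\begin{algorithm}[htbp]
\caption{$\Solve_t(b)$, for $\norm b_2=1$ (other inputs are rescaled, and $\Solve_t(0)=0$)}\label{alg:solve}
\begin{enumerate}\itemsep0pt
\item Set $x=0$ and $f=b$. For $a=1,\dots,m$: set $u=H_{t,a}f$, $x\leftarrow x+u$ and $f\leftarrow f-A_tu$.
\item Let $f^\perp=f-V_tV_t^\top f$. If $\norm{f^\perp}_2>\theta$, which we call a \emph{miss}, append $z=f^\perp/\norm{f^\perp}_2$ to $V_t$ and append $\Refine_t(z,\tau')$ to $S_t$.
\item Return $x+S_tV_t^\top f$.
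\end{enumerate}
\end{algorithm}

On a batch of inputs, step~1 runs in parallel, and steps~2 and~3 then treat the inputs one at a time. Nested calls go to lower levels, so every call terminates. After building levels $0,\dots,N$, the procedure starts from $x=0$ and performs $\lceil\log_2(1/\eta)/\ell\rceil$ steps $x\leftarrow x+\Solve_N(b-Jx)$.

\section{Upper Bound on Learning Queries}\label{sec:upper}
In this section, we first prove the sparse approximation lemma and deduce that the fit has small relative error. We then bound the error of a sweep and the number of misses. Theorem~\ref{thm:upper} collects these estimates.

\begin{lemma}\label{lem:sparse}
Let $X$ have rows $x_1,\dots,x_n$ and height vector $h$. Then $0\le h\le|X|$. For every $i\in\{1,\dots,n\}$ and every substochastic row $q$, there is $q'\in\Delta_s$ with
\begin{equation}\label{eq:sparse}
 \norm{(q'-q)X}_2\le\eps\bigl(\norm{x_i-qX}_2+qh-h_i\bigr).
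\end{equation}
\end{lemma}
\begin{proof}
\emph{Cells.} Let $a$ be the chosen minimizer of \eqref{eq:transport}. For $0\le j\le n$, let $\mathcal C_j$ be the closed convex set of all $g$ for which the index $j$ attains the maximum. The one-sided derivative of $\Psi$ as $a_j$ decreases is $\Pr(\mathcal C_j)-\alpha_j$, so $\Pr(\mathcal C_j)\ge\alpha_j$. In particular, the event $\langle g,x_j\rangle\le a_j$ contains $\mathcal C_0$ and has probability at least $1/2$. Hence $a_j\ge0$.

\emph{Each cell is wide in most directions.} Fix $i\ge1$, and let $\bar g$ and $\Sigma$ be the mean and covariance of $g$ conditioned on $\mathcal C_i$. The relative entropy of this conditional law with respect to the Gaussian law is $\ln(1/\Pr(\mathcal C_i))\le\Lambda$. Gaussians maximize entropy for a given covariance, so the eigenvalues $\sigma_j$ of $\Sigma$ satisfy
\[
 \norm{\bar g}_2^2+\sum_j(\sigma_j-1-\ln\sigma_j)\le2\Lambda .
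\]
Each summand is nonnegative, and it exceeds $1/2$ if $\sigma_j<1/4$. Thus $\norm{\bar g}_2\le\sqrt{2\Lambda}$, and at most $4\Lambda$ eigenvalues are below $1/4$. Let $\Pi$ be the orthogonal projector onto the span of the remaining eigenvectors.

For $0\le j\le n$, the variable $Z=a_j-a_i-\langle g,x_j-x_i\rangle$ is nonnegative on $\mathcal C_i$, with conditional mean
\[
 D_j=a_j-a_i-\langle\bar g,x_j-x_i\rangle\ge0 .
\]
The case $j=0$ gives $h_i\le\norm{x_i}_2$. Marginals of log-concave functions are log-concave \citep{Prekopa1973}, so $G(u)=\Pr(Z\ge u\mid\mathcal C_i)$ is log-concave. Since $G(0)=1$, we have $G(u+v)\le G(u)G(v)$ for $u,v\ge0$. Integrating in $u$ and $v$ gives $\E[Z^2\mid\mathcal C_i]\le2D_j^2$. The conditional variance of $Z$ is therefore at most $D_j^2$, and
\begin{equation}\label{eq:transverse}
 \norm{\Pi(x_j-x_i)}_2\le2D_j .
\end{equation}

\emph{Sampling.} Extend $q$ to a probability vector on $\{0,\dots,n\}$, and put
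\[
 D=\sum_jq_jD_j=qa-a_i+\langle\bar g,x_i-qX\rangle
 \le\sqrt{2\Lambda}\,\bigl(qh-h_i+\norm{x_i-qX}_2\bigr).
\]
Consider the polytope of probability vectors $\pi$ with $\sum_j\pi_jD_j=D$ and $\sum_j(\pi_j-q_j)(I-\Pi)x_j=0$. It contains $q$, so $q$ is the mean of a random vertex $\pi$. Every vertex has at most $4\Lambda+2$ nonzero entries. The vector $\sum_j\pi_j\Pi(x_j-x_i)$ has norm at most $2D$ by \eqref{eq:transverse}, and its deviation from its mean is $\sum_j(\pi_j-q_j)x_j$. Let $q'$ be the average of $\lceil8\Lambda/\eps^2\rceil$ independent copies of $\pi$, with coordinate $0$ removed. Then $q'\in\Delta_s$ and $\E\norm{(q'-q)X}_2^2\le\eps^2D^2/(2\Lambda)$. Some outcome satisfies \eqref{eq:sparse}.
\end{proof}

The height terms in \eqref{eq:sparse} can be large in individual rows. Their $\mu$-average over the rows of $K$ is nonpositive, which gives the next lemma.

\begin{lemma}\label{lem:fit}
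If \eqref{eq:data} holds, then the fit \eqref{eq:fit} satisfies
\[
 |(\widehat K-K)X|\le\omega,\qquad \mu^\top\omega\le120\eps\norm{(I-K)X}_\mu+20\eps .
\]
\end{lemma}
\begin{proof}
Write $\widetilde X=[X,X\Omega]$, $\Xi=(\widehat K-K)X$, $\beta=|(I-K)X|$ and $\hat\beta=|(I-\widehat K)X|$. Fix $i$, and let $q$ and $\hat q$ be the $i$-th rows of $K$ and $\widehat K$. Apply Lemma~\ref{lem:sparse} to $\widetilde X$ and $q$ to obtain $q'\in\Delta_s$, and let $\chi=\norm{(q'-q)\widetilde X}_2$. By \eqref{eq:test},
\[
 \norm{(e_i^\top-q)\widetilde X}_2\le\norm{(e_i^\top-q')\widetilde X}_2+\chi
 \le3\norm{(e_i^\top-q')X}_2+\chi\le3\beta_i+4\chi .
\]
Substituting this in \eqref{eq:sparse} and using $4\eps\le1/2$ gives $\chi\le2\eps(3\beta+Kh-h)_i$. By \eqref{eq:test} and the minimality of $\hat q$,
\[
 \norm{(\hat q-q')X}_2\le2\norm{(\hat q-q')X\Omega}_2\le4\norm{q'X\Omega-e_i^\top Y}_2\le4\chi+4\eps .
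\]
Hence $|\Xi|\le10\eps(3\beta+Kh-h)+4\eps\one$. Since $\beta\le\hat\beta+|\Xi|$ and $30\eps\le1/2$,
\[
 |\Xi|\le20\eps(3\hat\beta+Kh-h)+8\eps\one\le\omega .
\]
Finally, $h\ge0$ and Lemma~\ref{lem:basic} give $\mu^\top(Kh-h)\le0$. Thus
\[
 \mu^\top\omega\le60\eps\,\mu^\top\hat\beta+10\eps\le60\eps(\mu^\top\beta+\mu^\top\omega)+10\eps,
\]
and $60\eps\le1/2$ completes the proof.
\end{proof}

Call level $t$ \emph{accurate} if every call satisfies $\norm{b-A_t\Solve_t(b)}_2\le2\theta\norm b_2$. This implies a residual of at most $\tau\norm b_\infty$ in the infinity norm.

\begin{lemma}\label{lem:sweep}
Suppose that all levels below $t$ are accurate. Then $x=\Refine_t(b,\zeta)$ satisfies $\norm{b-A_tx}_\infty\le\zeta\norm b_\infty$. If $w>0$ and $\mu^\top w\le1$, then $(H,w^+)=\Sweep_t(w)$ satisfies
\begin{equation}\label{eq:sweep}
 |(I-A_tH)\diag(w)|\le\rho\,w^+,\qquad w^+>0,\qquad\mu^\top w^+\le1 .
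\end{equation}
\end{lemma}
\begin{proof}
\emph{Approximate products.} Let $t\ge1$, $u=\Solve_{t-1}(f)$ and $f'=f-A_{t-1}u$. Then
\[
 f-A_tu=f'+\tfrac12K_{t-1}(f-f'),
\]
whose infinity norm is at most $\frac34\norm f_\infty$. For $t=0$, we have $\norm{I-A_0/2}_\infty\le1/2$. This proves the claim for $\Refine_t$. Since $2^{-j}x-K_ju=K_j(A_jx-u)$, every approximate product in the sweep has error at most $\tau\norm u_\infty$ in each coordinate.

We have $w\le2^\ell\one$, and the models are substochastic, so $|X_j|\le4^\ell\one$. By \eqref{eq:test} and Lemma~\ref{lem:sparse}, the entries of $X_j\Omega$ and of the height vector are at most $3\cdot4^\ell\le8^\ell$ in absolute value. Each product thus has error at most $\eps/\sqrt k$ in each coordinate, and \eqref{eq:data} holds.

\emph{Accumulation of errors.} Let $\Xi_j=(\widehat K_j-K_j)X_j$ and $B_j=A_tA_j^{-1}X_j$ for $0\le j\le t$, and let $B_{-1}=A_tH\diag(w)$. Then $B_t=\diag(w)$, and \eqref{eq:ladder} gives
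\[
 B_{j-1}-B_j=A_tA_{j-1}^{-1}\Xi_j\quad(j\ge1),\qquad B_{-1}-B_0=A_t\Xi_0 .
\]
Here $A_tA_{j-1}^{-1}=I-(1-2^{j-1-t})K_{j-1}$ and $A_t=(1+2^{-t}-2^{-N})I-K_{-1}$. By Lemma~\ref{lem:fit},
\begin{equation}\label{eq:increment}
 |B_{j-1}-B_j|\le2\omega_j+K_{j-1}\omega_j\qquad(0\le j\le t).
\end{equation}
Moreover, $(I-K_j)X_j=AA_j^{-1}X_j=(I-K_t)B_j$. Whenever $\norm{B_j}_\mu\le2$, we therefore have
\[
 \norm{(I-K_j)X_j}_\mu\le4,\qquad \mu^\top\omega_j\le500\eps,\qquad \norm{B_{j-1}-B_j}_\mu\le1500\eps .
\]
Since $\norm{B_t}_\mu\le1$ and $1500\eps\ell\le1$, downward induction gives these bounds for all $j$. In particular, $0\le\omega_j\le2^\ell\one$, so $|\bar\omega_j-K_{j-1}\omega_j|\le\eps\one$. Summing \eqref{eq:increment} proves the first claim in \eqref{eq:sweep}. Each summand of $w^+$ is positive, and $\mu^\top w^+\le1503\eps\ell/\rho\le1$.
\end{proof}

The bound \eqref{eq:sweep} does not make $I-A_tH$ a contraction. It does make a rescaled version contract $r$-dimensional volumes, and this limits the number of misses.

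\begin{lemma}\label{lem:miss}
Every level is accurate. Over any sequence of calls, each level has fewer than $r$ misses.
\end{lemma}
\begin{proof}
We use induction on $t$, so Lemma~\ref{lem:sweep} applies to the sweeps \eqref{eq:build}. Let $W_a=\diag(w^{(a)})$ and $M_a=W_a^{-1}(I-A_tH_{t,a})W_{a-1}$. The rows of $M_a$ have norm at most $\rho$, so $\norm{M_a}_F^2\le\rho^2n=r/4$. Step~1 of Algorithm~\ref{alg:solve} ends with $f=b-A_tx=Eb$, where
\[
 E=(I-A_tH_{t,m})\cdots(I-A_tH_{t,1})=W_mM_m\cdots M_1,\qquad\norm{W_m}_2\le2^\ell .
\]

\emph{Accuracy.} The returned vector has residual $(f-V_tV_t^\top f)+(V_t-A_tS_t)V_t^\top f$. After step~2, the first term has norm at most $\theta$. The entries of $V_t-A_tS_t$ are at most $\tau'$ in absolute value, and $\norm f_2\le\norm E_2\le2^\ell n^m$. The second term therefore has norm at most $n\tau'2^\ell n^m=\theta$.

\emph{Misses.} Let $\vol_r(M)$ be the product of the $r$ largest singular values of $M$. It is the operator norm of the $r$-th exterior power of $M$, and is thus submultiplicative. The arithmetic--geometric mean inequality gives $\vol_r(M)\le(\norm M_F^2/r)^{r/2}$. Hence
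\[
 \vol_r(E)\le2^{\ell r}2^{-mr}\le\theta^r .
\]
Suppose that the first $r$ misses occur at the unit inputs $b_1,\dots,b_r$. At the $i$-th miss, the columns of $V_t$ span the same space as $Eb_1,\dots,Eb_{i-1}$, and $Eb_i$ is at distance greater than $\theta$ from that space. Thus $\vol_r(E[b_1,\dots,b_r])>\theta^r$. This is impossible, because $\vol_r([b_1,\dots,b_r])\le1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every integer $r\in[1,n]$, the procedure of Section~\ref{sec:method} passes the forcing test \eqref{eq:forcing} with
\[
 T=O\bigl(\ell^4r+\log(1/\eta)\bigr),\qquad Q=O\bigl(\ell^4r+\ell^9n/r+\log(1/\eta)\bigr).
\]
Each further right-hand side for the same policy adds only $O(\ell+\log(1/\eta))$ to these bounds. In particular, $O(\ell^{13/2}\sqrt n+\log(1/\eta))$ queries suffice.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:miss}, each of the final steps multiplies the residual norm by at most $2\theta\le2^{-\ell}$, so \eqref{eq:forcing} holds. Apart from its misses, a call to $\Solve_t$ or a step \eqref{eq:refine} costs $O(\ell)$ rounds, and $O(\ell)$ queries for each vector in its batch. These operations arise in three ways.

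There are $O(\ell^2)$ sweeps, each with $O(\ell)$ operations on at most $k+1$ vectors. They cost $O(\ell^4)$ rounds and $O(\ell^4k)$ queries. There are fewer than $\ell r$ misses in total, including those in nested calls, each with $O(\ell^2)$ operations on one vector. They cost $O(\ell^4r)$ rounds and queries, however many right-hand sides are solved. The final steps cost $O(\ell+\log(1/\eta))$ for each right-hand side. The bounds now follow from \eqref{eq:parameters}.

For the last claim, take $r=\lceil\ell^{5/2}\sqrt n\rceil$. If this exceeds $n$, query all coordinate vectors instead.
\end{proof}

\section{Lower Bound without a Span Condition}\label{sec:lower}
In this section, the chain has states $0,1,\dots,n$ with $n\ge3$, and $p=\lceil\ln n\rceil\ge2$. Measures on the states are row vectors, and $q(R)=\sum_{j\in R}q_j$.

The adversary maintains a closed set of states that share one transition row $\nu$. In each round, it removes some states from this set and makes them the next layer of a path to state $0$. Two changes must be invisible to all queries so far: $\nu$ must vanish on the new layer, and a copy of $\nu$ must move most of its mass onto that layer. The following lemma provides both.

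\begin{lemma}\label{lem:thin}
Let $U\subseteq\R^n$ be a subspace of dimension at most $d$, where $d\ge1$, and let $D\in[1,n]$ be an integer. For every measure $\nu\ge0$ with support $R\subseteq\{1,\dots,n\}$, there is a measure $\nu'\ge0$ with support $R'\subseteq R$ such that:
\begin{enumerate}\itemsep0pt
\item[(a)] $\nu'u=\nu u$ for all $u\in U$, and $\norm{\nu'}_p\le e^{6D/n}\norm\nu_p$;
\item[(b)] for every $q\ge0$ supported in $R$, there is $q'\ge0$ supported in $R$ with $q'u=qu$ for all $u\in U$, with $q'\le q$ on $R'$, and with $q'(R')\le\sigma\norm q_\infty$, where $\sigma=9ndp^2/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A random walk.} Repeat the following step $D$ times. Let $\Pi$ be the orthogonal projector onto $\diag(\nu)U$ for the current $\nu$, and draw $j$ uniformly from $\{1,\dots,n\}$. If $\Pi_{jj}>1/(4p^2)$, do nothing. At most $4dp^2$ indices are of this kind, since $\operatorname{tr}\Pi\le d$. Otherwise, replace every $\nu_i$ by $\nu_i(1+\xi z_i)$, where
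\[
 z=\frac{e_j-\Pi e_j}{1-\Pi_{jj}},\qquad
 \xi=\begin{cases}-1&\text{with probability }1/(p+1),\\ 1/p&\text{otherwise.}\end{cases}
\]
We have $z_j=1$, and $|z_i|\le2|\Pi_{ij}|\le2\sqrt{\Pi_{jj}}\le1/p$ for $i\ne j$. Thus $\nu$ stays nonnegative, zero entries stay zero, and $\xi=-1$ sets $\nu_j$ to zero. Since $\Pi z=0$, the values $\nu u$ for $u\in U$ are preserved.

\emph{Growth of the weights.} Note that $\E\xi=0$, $\E\xi^2=1/p$ and $(1+\xi)^p\le e$. For $i\ne j$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
 \E(1+\xi z_i)^p\le1+pz_i^2\le1+4p\Pi_{ij}^2 .
\]
Average over $j$ and use $\sum_j\Pi_{ij}^2\le1$. One step multiplies $\nu_i^p$, in conditional expectation, by at most $1+(2+4p)/n\le e^{5p/n}$. The final measure $\nu'$ therefore satisfies $\E\norm{\nu'}_p^p\le e^{5pD/n}\norm\nu_p^p$.

\emph{Hitting large sets.} Fix $S\subseteq R$ with more than $\sigma$ elements. Since $\sigma\ge8dp^2$, at least $\sigma/2$ of them satisfy $\Pi_{jj}\le1/(4p^2)$ at every step. So each step sets a coordinate in $S$ to zero with probability at least $\sigma/(2n(p+1))\ge\sigma/(3np)$, and $\Pr(S\subseteq R')\le e^{-3dp}$.

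The sets $\{j\in R:f_j>0\}$ with $f\in U$ form a class of VC dimension at most $d$, so there are at most $(n+1)^d\le e^{2dp}$ of them \citep{Sauer1972}. With probability at least $1-1/n$, it follows that
\begin{equation}\label{eq:net}
 \text{every $f\in U$ with $f\le0$ on $R\setminus R'$ is positive at no more than $\sigma$ points of $R$.}
\end{equation}
Conditioning on this event increases the expectation above by a factor of at most $(1-1/n)^{-1}\le e^{pD/n}$. Hence some outcome satisfies both (a) and \eqref{eq:net}. Fix such an outcome.

\emph{Moving the mass.} Let $\mathcal B$ be the set of $q'\ge0$ supported in $R$ with $q'\le q$ on $R'$. Minimize $q'(R')$ over $\mathcal B$, subject to $q'u=qu$ for $u\in U$. This linear program is feasible and bounded. By duality, for some $f\in U$ its value is
\[
 \min_{q'\in\mathcal B}\bigl\{q'(R')+(q-q')f\bigr\}.
\]
The minimum is finite, so $f\le0$ on $R\setminus R'$. Taking for $q'$ the restriction of $q$ to $\{f>0\}$ bounds the value by $q(\{f>0\})$. This is at most $\sigma\norm q_\infty$ by \eqref{eq:net}.
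\end{proof}

The mass that part (b) leaves behind is a leak from the path. If it stayed in place, the losses would compound along the path. The adversary therefore moves it again in every later round, and removes larger layers on a dyadic schedule.

\begin{theorem}\label{thm:lower}
Suppose that a deterministic algorithm uses at most $T$ rounds and $Q$ queries on chains with $n+1$ states, where
\begin{equation}\label{eq:budget}
 (T+1)(Q+1)\le\frac{n}{576\,e^7p^4}.
\end{equation}
For every $\gamma\in(0,1)$, there is a row-stochastic $P$ on which its output $x$ for $b=e_0$ satisfies
\[
 \norm{b-Jx}_2\ge\norm{b-Jx}_\infty\ge\gamma^{2T+2}/8 .
\]
\end{theorem}
\begin{proof}
We construct a sequence of chains, bound the drift of the last one, and exhibit two indistinguishable chains with distant solutions.

\emph{Construction.} Let $L=2T+2$ and $d=Q+1$, and pad the algorithm with empty rounds up to round $L$. Let $o(t)$ be the largest power of two dividing $t$, and put $D_t=o(t)\lfloor n/(2Lp)\rfloor$. By \eqref{eq:budget}, $D_t\ge o(t)n/(4Lp)$. Also $\sum_{t\le L}D_t\le n$, because $\sum_{t\le L}o(t)\le L(1+\log_2L)\le2Lp$.

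Let $\nu_0$ be uniform on $R_0=\{1,\dots,n\}$, and let $q^{(1)}$ be the point mass at $0$. In round $t$, let $U_t$ be spanned by $\one$ and all queries of rounds $1,\dots,t$, restricted to $R_0$. The adversary acts as follows.
\begin{enumerate}\itemsep0pt
\item Apply Lemma~\ref{lem:thin} to $U_t$, $D_t$ and $\nu_{t-1}$, obtaining $\nu_t$ with support $R_t$. Put $C_t=R_{t-1}\setminus R_t$.
\item Create the row $q^{(t+1)}=\nu_{t-1}$. Then, for each $a=2,\dots,t+1$, replace the restriction of $q^{(a)}$ to $R_{t-1}$ by the measure from Lemma~\ref{lem:thin}(b).
\item Answer the queries with the following chain $P_t$. State $0$ is absorbing, the states of $C_a$ have the current row $q^{(a)}$ for $a\le t$, and the states of $R_t$ have the row $\nu_t$.
\end{enumerate}
Define $P_0$ in the same way. All rows are probability vectors, since $\one\in U_t$.

The chain $P_t$ reproduces every earlier answer. Indeed, the modifications in round $t$ preserve products with $U_t$. The only other change is that the states of $C_t$ exchange $\nu_{t-1}$ for $q^{(t)}$, and for $t\ge2$ both rows agree with $\nu_{t-2}$ on $U_{t-1}$. Each partial transcript thus comes from a valid chain, which also justifies $\dim U_t\le d$. In particular, the algorithm returns the same $x$ on $P_T$ and on $P_L$.

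\emph{Drift.} Lemma~\ref{lem:thin}(a) gives $\norm{\nu_t}_\infty\le e^6\norm{\nu_0}_p\le e^7/n$. Entries of $q^{(a)}$ do not increase on the surviving set, so every measure passed to part (b) obeys the same bound. After round $t\ge a-1$, where $a\ge2$, we obtain
\[
 q^{(a)}(R_t)\le\frac{9ndp^2}{D_t}\cdot\frac{e^7}{n}\le\frac{M}{o(t)},\qquad
 M:=\frac{36e^7Ldp^3}{n}\le\frac1{8p}.
\]
Later rounds only redistribute mass inside $R_t$, so these bounds hold for the final rows. The sets $R_t$ decrease, and any $j$ consecutive positive integers include one with $o(\cdot)>j/2$. Hence $q^{(a)}(R_t)\le2M/(t-a+2)$.

Define the vector $\lambda$ to be $0$ at state $0$, $a$ on $C_a$, and $L+1$ on $R_L$. For $2\le a\le L$, the row $q^{(a)}$ is supported in $R_{a-2}$, so
\begin{equation}\label{eq:drift}
 q^{(a)}\lambda=a-1+\sum_{t=a-1}^Lq^{(a)}(R_t)\le a-1+2M(1+\ln L)\le a-\tfrac12 .
\end{equation}
The final bound also holds for $a=1$. Moreover, $C_{T+1}$ is nonempty, since $q^{(T+2)}(R_T)=1$ while $q^{(T+2)}(R_{T+1})\le M<1$.

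\emph{Separation.} Let $\beta=\gamma^22^{-1/(T+1)}$ and $\phi_i=\beta^{\lambda_i}-\beta^{L+1}\ge0$. For $i\in C_a$, Jensen's inequality and \eqref{eq:drift} give
\[
 \gamma(P_L\phi)_i\ge\gamma\beta^{a-1/2}-\beta^{L+1}\ge\phi_i .
\]
Since $\phi$ vanishes on $R_L$ and $\phi_0\le1$, we obtain $(I-\gamma P_L)\phi\le(1-\gamma)e_0$. Thus $v=(I-\gamma P_L)^{-1}e_0$ satisfies $v\ge\Gamma\phi$. For $i\in C_{T+1}$,
\[
 v_i\ge\Gamma\beta^{T+1}(1-\beta^{T+2})\ge\Gamma\gamma^{2T+2}/4 .
\]
Under $P_T$, the state $i$ lies in the closed set $R_T$, so the solution vanishes there. Hence $x_i$ differs from one of the two solutions by at least $\Gamma\gamma^{2T+2}/8$. The bound $\norm{J^{-1}}_\infty\le\Gamma$ completes the proof.
\end{proof}

\section{Query Complexity and Consequences for LSQN}\label{sec:complexity}
In this section, we combine the two bounds and compare them with the original inner learning procedure. The number of states is again $n$.

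\subsection{Matching Bounds}
\begin{theorem}\label{thm:main}
Let $n\ge2$, $1/2\le\gamma<1$ and $0<\eta\le1/2$.
\begin{enumerate}\itemsep0pt
\item[(a)] Every procedure satisfies $T+1\ge\frac1{16}\Gamma\ln(1/\eta)$ or $(T+1)(Q+1)\ge cn/\ln^4n$.
\item[(b)] If $\eta\ge2^{-\ell}$ and $1\le T_0\le\sqrt n$, some procedure has $T\le T_0$ and $Q\le C\ell^{13}n/T_0$.
\item[(c)] The least number $Q^*$ of queries over all procedures satisfies
\[
 \frac{c\,\mathcal M}{\ln^2n}\le Q^*+1\le C\ell^{13/2}\mathcal M,\qquad
 \mathcal M=\min\bigl\{n,\ \Gamma\ln(1/\eta),\ \sqrt n+\ln(1/\eta)\bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Small values of $n$ are absorbed in $c$. Running a procedure four times on successive residuals achieves the tolerance $\eta^4\le1/16$ with $4T+3$ rounds and $4Q+3$ queries. If the second alternative in (a) fails, Theorem~\ref{thm:lower} applies to this repetition and gives $\gamma^{8(T+1)}\le8\eta^4\le\eta$. Since $\ln(1/\gamma)\le2/\Gamma$, the first alternative holds.

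For (b), apply Theorem~\ref{thm:upper} with $r=\lfloor T_0/(C'\ell^4)\rfloor$ for a sufficiently large constant $C'$. If $r=0$, query all coordinate vectors in one round instead.

For the upper bound in (c), use the best of coordinate queries, Theorem~\ref{thm:upper} and VI. The VI iterate $\sum_{i<j}(\gamma P)^ib$ has residual at most $\sqrt n\gamma^j\norm b_2$. For the lower bound, (a) and $T\le Q$ give
\[
 Q^*+1\ge c\min\{\sqrt n,\Gamma\ln(1/\eta)\}/\ln^2n,
\]
which suffices when $\ln(1/\eta)\le\sqrt n$. Otherwise, apply Proposition~\ref{prop:accuracy} to the fourfold repetition.
\end{proof}

For fixed $\eta$, VI is therefore query-optimal among deterministic methods for $\Gamma\le\sqrt n$, up to logarithmic factors. Beyond that point, the horizon affects the complexity only through its logarithm.

\subsection{Comparison with the Original Inner Learning}
The procedure of \citet{Zhou2026} can need $n-1$ queries. Let state $1$ be absorbing, let every state $i>1$ move to $i-1$, and take $b=e_1$, $\Gamma=2n$ and $\eta=1/2$. Start from the identity model, and break ties in their coordinate rule by the smallest index. The matrix $J$ maps $\operatorname{span}(e_1,\dots,e_j)$ into $\operatorname{span}(e_1,\dots,e_{j+1})$. By induction, the $j$-th query is $\pm e_j$, and the next proposal lies in the latter space. For $j\le n-2$, its last coordinate is zero, whereas $(J^{-1}b)_n=\Gamma\gamma^{n-1}$. Its residual is then at least $\gamma^{n-1}>1/2$. At the same horizon, Theorem~\ref{thm:upper} needs $O(\sqrt n\log^{13/2}n)$ queries on every chain.

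The global and local convergence theorems of LSQN \citep[Theorems~3.5 and~4.3]{Zhou2026} use the proposal only through the forcing test. They remain valid when it is computed by our procedure. If LSQN is to retain its own inverse model $H$, the update $H+(x-Hb)b^\top/\norm b_2^2$ reproduces the proposal $x$.

The saving concerns queries and rounds only. We give no polynomial-time implementation of the choices in Section~\ref{sec:fit}, and the constants are too large for practical use.

\section{Conclusion}
This paper shows that deterministic inner learning at long horizons takes $\sqrt n$ queries, up to logarithmic factors, and that fewer rounds can be bought only with proportionally more queries. The lower bound concerns deterministic methods with forward products on general chains. We have not determined the deterministic exponent for symmetric chains, or whether the upper bound can be attained in deterministic polynomial time.

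\appendix
\section{Very Small Tolerances}
This appendix supplies the term $\ln(1/\eta)$ in Theorem~\ref{thm:main}(c), by a small perturbation of the classical resisting oracle. It also shows that the upper bound must depend on $\Gamma$.

\begin{proposition}\label{prop:accuracy}
If $\gamma\ge1/2$ and $\eta\le1/16$, every procedure has $Q+1\ge c\min\{n,\ln(\Gamma/\eta)/\ln n\}$.
\end{proposition}
\begin{proof}
We may assume that $d:=Q+2\le n-2$. Make all states above $d$ absorbing. A state $i\le d$ moves to $n$ with probability $1/4$, to $j\le d$ with probability $B_{ij}$, and otherwise to $n-1$. Here
\[
 B=\frac{\one\one^\top}{4d}+\frac{G}{4d^2},\qquad\norm G_F\le d,
\]
so the entries of $B$ lie in $[0,1/(2d)]$. For $u\in\R^n$, put $\bar u=(u_i-u_{n-1})_{i\le d}$. The first $d$ coordinates of $Ju$ are
\[
 (I-\gamma B)\bar u-\kappa(u)\one,\qquad \kappa(u)=\tfrac\gamma4(u_n-u_{n-1})-(1-\gamma)u_{n-1}.
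\]
Thus a query reveals only $G\bar u$.

Take $b=e_n$, and treat the output $x$ as one more query. Orthonormalize the vectors $\bar u$ as they arrive, and pad the list at the end to obtain $y_1,\dots,y_{d-1}$. Write $z_j=(I-\gamma B)y_j$. When $y_j$ arrives, choose a unit vector $g_j$ orthogonal to $\one,z_1,\dots,z_{j-1}$. Set $Gy_j=\pm g_j$, with the sign chosen so that $|g_j^\top z_j|\ge\gamma/(4d^2)$. Let $G$ vanish on the remaining direction. Since $\norm{z_j}_2\le2$, computing the volume spanned by $\one,z_1,\dots,z_{d-1}$ in two ways gives
\[
 \operatorname{dist}\bigl(\one,\operatorname{span}(z_1,\dots,z_{d-1})\bigr)\ge(16d^2)^{-d}.
\]
The last two coordinates of the forcing test give $x_n\ge15\Gamma/16$ and $|x_{n-1}|\le\Gamma/16$, so $\kappa(x)\ge\Gamma/16$. Its first $d$ coordinates then give $\eta\ge(\Gamma/16)(16d^2)^{-d}$, which proves the claim.
\end{proof}

\end{document}
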